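\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{microtype}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
\Large\bf On what can be estimated in the general\\ functional linear model
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the general functional linear model of Berrendero, Cholaquidis and Cuevas, the regression function $U$ is the projection of the response on the mean square closure of the span of the marginals $X(t)$. The estimability of $U$ is studied here for every law with finite second moments. It is governed by one number, the distance $\Delta$ from $U$ to the projection $U^*$ obtained when the span is closed in probability. For least squares on $o(n)$ regressors that approximate $U$, with a leverage correction, the mean squared distances to $U$ and to $U^*$ add up to $\Delta^2$ in the limit. Least squares prediction is consistent for all such choices of regressors if and only if $\Delta=0$. This covers all correctly specified models, and Gaussian and L\'evy processes with arbitrary centered responses, but it fails for some bounded stationary processes. The local minimax risk at any law is exactly $\Delta^2/4$, and no estimator improves the constant in the universal bound $\Delta^2$. Universal consistency is shown to be impossible, even after a change of definition. For correctly specified models and the RKHS norm, the dividing line under second moments is whether the slope is a finite signed measure.
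\end{abstract}

\section{Introduction}

Two basic targets of regression can be estimated from an i.i.d.\ sample with nothing more than second moments. One is the conditional mean, by the theorem of \citet{stone}. The other is the best linear predictor based on finitely many variables, by the law of large numbers. This paper is about the best linear predictor based on a whole process $X=\{X(t):t\in T\}$.

\citet{bcc20} proposed to take this predictor as the definition of the functional linear model; see also \citet{shinhsing} and \citet{bcc24}. Their model contains the usual one, based on $\int\beta(t)X(t)dt$, and all models with finitely many impact points. It is also free of assumptions, since every square integrable pair $(X,Y)$ satisfies it. It is thus natural to ask whether it can be estimated in the generality in which it is defined.

\medskip
\noindent\textit{Some notation}

The index set $T$ is arbitrary. By a \emph{law} we mean the distribution $P$ of a pair $(X,Y)$ on $\R^T\times\R$, with the product $\sigma$-field, such that $\E Y^2<\infty$ and $\E X(t)^2<\infty$ for all $t$. Centering is assumed only where stated. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $K(s,t)=\E(X(s)X(t))$.

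Let $\cS$ be the space of finite combinations $b=\sum_j\beta_jX(t_j)$, and let $L_X$ be its closure in $L^2(P)$. The general linear model is the decomposition
\begin{equation}\label{eq:model}
Y=U+\varepsilon,\qquad U\in L_X,\quad \varepsilon\in L_X^\perp,\quad \sigma^2=\|\varepsilon\|^2 .
\end{equation}
Lo\`eve's isometry $V\mapsto\E(VX(\cdot))$ takes $L_X$ onto the reproducing kernel Hilbert space (RKHS) $H_K$, and $U$ to the slope parameter $\alpha(t)=\E(YX(t))$. If it takes $\hat b$ to $\hat\alpha$, then $\|\hat\alpha-\alpha\|_K=\|\hat b-U\|$. Norms of estimated functions are computed with the sample held fixed. A subscript $Q$ indicates that $P$ is replaced with another law $Q$.

\medskip
\noindent\textit{The aim of this work. Some background}

\citet[Theorem 3]{bcc20} estimate \eqref{eq:model} by least squares on a grid of $p$ marginals. They assume sub-Gaussian tails and $n\lambda^2/(p^2\log^3n)\to\infty$, where $\lambda$ is the smallest eigenvalue of the covariance matrix of these marginals. We will see what happens when all such conditions are dropped.

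A sample cannot tell apart two linear combinations that differ only on a very rare event. Hence limits in probability of elements of $\cS$ matter as much as limits in mean square. They lead to a second regression function $U^*$, and to a \emph{gap} $\Delta=\|U^*-U\|$. Our main result (Theorem \ref{th:ls}) concerns the least squares predictor $\hat U_n$, corrected for leverage, on any $o(n)$ regressors that approximate $U$. It says that, under every law,
\begin{equation}\label{eq:main}
\E\|\hat U_n-U\|^2+\E\|\hat U_n-U^*\|^2\longrightarrow\Delta^2 .
\end{equation}
The gap also limits every other method. By Theorem \ref{th:minimax}, the local minimax risk for $U$ is $\Delta^2/4$ at every law, and no estimator has asymptotic risk at most $c\Delta^2$ at all laws with $c<1$. Theorem \ref{th:rkhs} deals with the stronger demand that the estimator be linear in $X$ and consistent in the RKHS norm.

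Earlier work is of two kinds. Bounds on the distance from a least squares fit to the best linear predictor rely on conditions on the design, such as envelope and eigenvalue bounds \citep{belloni} or small-ball inequalities \citep{mendelson}. Distribution-free results control instead the prediction risk of a nonlinear modification of the fit; see \citet{gyorfi}, \citet{forster}, \citet{mourtada} and, for weaker moments, \citet{tajdini}. Under misspecification they do not say that the predictor is close to $U$, and Example 1 below shows that it need not be. The leverage correction we use is due to \citet{vovk} and \citet{azoury}, and our leave-one-out argument comes from \citet{forster}. The new point is the identification of the limit \eqref{eq:main} and its optimality.

Our lower bounds hide mass on rare events, an idea of \citet{bahadur}; see \citet{shamir} and \citet{mourtada} for linear prediction at a fixed sample size. To obtain one law that is bad for infinitely many $n$ we use diagonal constructions, in the spirit of \citet[Ch.~7]{dgl}.

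\medskip
\noindent\textit{The organization of this paper}

The gap is introduced in Section \ref{sec:gap} and studied for several processes in Section \ref{sec:cases}. Least squares is analysed in Section \ref{sec:ls}, and arbitrary estimators in Section \ref{sec:lower}. Section \ref{sec:rkhs} deals with the RKHS norm. Two constructions are left to the appendix.

\section{Two closures of the span of the marginals}\label{sec:gap}

Let $M_X$ be the set of variables in $L^2(P)$ that are limits in probability of elements of $\cS$. These are square integrable measurable linear functionals, in the sense familiar for Gaussian measures \citep{bogachev}. The comparison of the two modes of convergence on a subspace goes back to \citet{kadec}.

The space $M_X$ is closed in $L^2(P)$, it contains $L_X$, and its elements are functions of $X$. Let $U^*$ be the projection of $Y$ on $M_X$, and put
\[
\varepsilon^*=Y-U^*,\qquad \sigma_*^2=\|\varepsilon^*\|^2,\qquad \Delta^2=\|U^*-U\|^2=\sigma^2-\sigma_*^2 .
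\]
A \emph{weight} is a measurable function $w$ of $(X,Y)$ with values in $[0,1]$. The next lemma says that $\varepsilon^*$ stays almost orthogonal to all linear expressions when a small part of the population is discarded.

\begin{lemma}\label{lem:key}
For $\eta\ge0$, let $\gamma(\eta)$ be the supremum of $|\langle\varepsilon^*,wb\rangle|$ over all $b\in L_X$ and all weights $w$ with $\E(1-w)\le\eta$ and $\|wb\|\le1$. Then $\gamma\le\sigma_*$, and $\gamma(\eta)\to0$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
The bound is the Cauchy--Schwarz inequality. If the limit failed, there would be $c>0$ and $g_k=w_kb_k$ with $\|g_k\|\le1$, $\E(1-w_k)\to0$ and $|\langle\varepsilon^*,g_k\rangle|\ge c$. On $\{w_k>0\}$ we have $b_k-g_k=(w_k^{-1}-1)g_k$, so $b_k-g_k\to0$ in probability.

Pass to a subsequence along which this convergence is almost sure and $g_k$ converges weakly to some $g$. By the Banach--Saks theorem we may also assume that the Ces\`aro means of $g_k$ converge to $g$ in norm. Then the Ces\`aro means of $b_k$, which lie in $L_X$, converge to $g$ in probability. Hence $g\in M_X$ and $\langle\varepsilon^*,g\rangle=0$, a contradiction.
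\end{proof}

Two further moduli will appear in our bounds. With $w$ ranging over the weights that depend on $X$ only and satisfy $\E(1-w)\le\eta$, define
\[
\tau(\eta)=\sup_w\E[(1-w)Y^2],\qquad
\omega_0(\eta)=\sigma^2-\inf_w\inf_{b\in L_X}\E[w(Y-b)^2].
\]
The function $\tau$ is concave and nondecreasing, and $\tau(0+)=0$. Let $\omega$ be the least concave majorant of $\omega_0$ on $[0,\infty)$. It is nondecreasing too, and $0\le\omega\le\sigma^2$. It measures how much the linear fit can gain by ignoring a fraction $\eta$ of the curves, much like the resilience moduli of robust statistics \citep{steinhardt}.

\begin{proposition}\label{prop:omega}
For every law, $\omega(\eta)\to\Delta^2$ as $\eta\downarrow0$.
\end{proposition}

\begin{proof}
For each $\eta_0>0$ we have $\omega_0(\eta)\le\omega_0(\eta_0)+\sigma^2\eta/\eta_0$, and the same bound holds for $\omega$. So it is enough to consider $\omega_0$. By Egorov's theorem, $U^*$ is a uniform limit of elements of $\cS$ outside an $X$-measurable event of probability at most $\eta$. This gives $\omega_0(\eta)\ge\Delta^2$ for $\eta>0$, and settles the case $\sigma_*=0$.

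In the infimum we may restrict attention to pairs with $\E[w(Y-b)^2]\le\|Y\|^2$. These satisfy $\|wb\|\le2\|Y\|$, and so
\[
\sigma_*\big(\E[w(Y-b)^2]\big)^{1/2}\ge\langle\varepsilon^*,w(Y-b)\rangle
\ge\sigma_*^2-\sigma_*\tau(\eta)^{1/2}-2\|Y\|\gamma(\eta).
\]
By Lemma \ref{lem:key}, $\omega_0(0+)\le\sigma^2-\sigma_*^2$.
\end{proof}

\section{Some particular cases}\label{sec:cases}

\subsection{Models with no gap}

\begin{proposition}\label{prop:nogap}
We have $\Delta=0$ in each of the following situations.
\begin{itemize}
\item[(a)] The model is correctly specified, that is, $\E(Y|X)\in L_X$.
\item[(b)] There is $c>0$ such that
\begin{equation}\label{eq:sb}
\PP(|b|\ge c\|b\|)\ge c\quad\mbox{for all }b\in\cS .
\end{equation}
\item[(c)] $X$ is a centered L\'evy process on $[0,1]$ and $\E Y=0$.
\end{itemize}
\end{proposition}

By the Paley--Zygmund inequality, \eqref{eq:sb} holds for Gaussian processes and whenever the kurtosis is bounded on $\cS$. It fails for the compensated Poisson process, which is covered by (c).

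\begin{proof}
In case (a), $\varepsilon$ is orthogonal to every square integrable function of $X$. In case (b), a sequence in $\cS$ that is Cauchy in probability is Cauchy in norm, so $M_X=L_X$.

For (c) we adapt a standard argument on stochastic integrals \citep{rajput}. Assume that $X$ is not identically zero. Then $L_X=\{\int f\,dX:f\in L^2[0,1]\}$, and $\cS$ corresponds to step functions. If $\psi$ is the characteristic exponent of $X$,
\begin{equation}\label{eq:cf}
\E\exp\Big(i\int f\,dX\Big)=\exp\Big(-\int_0^1\psi(f(t))\,dt\Big).
\end{equation}
Let $a^2$ be the Gaussian coefficient and $\nu$ the L\'evy measure. For some $c>0$,
\[
\int_0^1\operatorname{Re}\psi(ux)\,du=\frac{a^2x^2}{6}+\int\Big(1-\frac{\sin xy}{xy}\Big)\nu(dy)\ge c\min(1,x^2).
\]
Suppose that $\int f_k\,dX\to V\in L^2(P)$ in probability, the $f_k$ being step functions. The characteristic functions of $\int(f_k-f_l)\,dX$ tend to one uniformly on $[0,1]$, so the last two displays show that $(f_k)$ is Cauchy in measure. A subsequence therefore converges to some $f$, uniformly on each member of an increasing sequence of sets $B_m$ whose lengths tend to one.

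Let $\mathcal G_m$ be generated by the integrals $\int_{B_m}g\,dX$, $g\in L^2[0,1]$. By \eqref{eq:cf}, $\int_{B_m^c}f_k\,dX$ is independent of $\mathcal G_m$. So is its limit in probability, $V-\int_{B_m}f\,dX$. Hence $\E(V|\mathcal G_m)=\E V+\int_{B_m}f\,dX$. The $\mathcal G_m$ increase to $\sigma(X)$, up to null sets, and martingale convergence gives $V-\E V\in L_X$. Since $\varepsilon$ is centered and orthogonal to $L_X$, it is orthogonal to $M_X$.
\end{proof}

\subsection{Two bounded processes with a gap}

Heavy tails are not needed for a positive gap. In both examples $T=[0,1]$.

\medskip
\noindent{\bf Example 1 (A random frequency):} Let $X(t)=\sqrt2\cos(\Lambda t+\phi)$, where $\phi$ is uniform on $[0,2\pi]$ and $\Lambda$ is independent of $\phi$, with density $(2/\pi)(1+x^2)^{-2}$. This process is centered and strictly stationary, with the Mat\'ern covariance $K(s,t)=(1+|s-t|)e^{-|s-t|}$. Take the future value $Y=X(2)$ as the response.

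The variables $X(1)$ and $X'(1)$ are orthonormal and belong to $L_X$. For $t=1-u\le1$, both $Y$ and $e^{-1}(2X(1)+X'(1))$ have covariance $(2+u)e^{-1-u}$ with $X(t)$. Thus the latter variable is $U$, and $\sigma^2=1-5e^{-2}$.

Now interpolate $X$ by a polynomial of degree less than $p$ at any $p$ distinct points of $[0,1]$, and let $b_p\in\cS$ be its value at $2$. Lagrange's remainder formula gives
\begin{equation}\label{eq:lagrange}
|Y-b_p|\le\sqrt2\,(2|\Lambda|)^p/p!\le\sqrt2\,(2e|\Lambda|/p)^p .
\end{equation}
Hence $U^*=Y$ and $\Delta^2=1-5e^{-2}\approx0.32$.

\medskip
\noindent{\bf Example 2 (A spectral peak):} Let $X(t)=z_2/((t-z_1)^2+z_2^2)$ be a Lorentzian peak, with $z=z_1+iz_2$ uniform on $D=(0,1)\times(1,2)$. Each $X(t)=\operatorname{Im}(t-z)^{-1}$ is harmonic in $z$, so all elements of $L_X$ are harmonic on $D$. In contrast, $M_X$ contains every square integrable function of $z$.

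To see this, let a real measure $\nu$ on $\overline D$ annihilate all the marginals, and put $C(\zeta)=\int(\zeta-z)^{-1}\nu(dz)$. Then $\operatorname{Im}C$ vanishes on $[0,1]$, hence on $\R$ by analyticity, and hence on the lower half-plane by the maximum principle. So $C=0$ outside $\overline D$, and $\nu$ annihilates the polynomials in $z$. By the Hahn--Banach theorem, their real parts are uniform limits of elements of $\cS$. By Runge's theorem, these real parts approximate any locally constant function on a finite union of disjoint closed squares. They are therefore dense for convergence in measure.

It follows that $U^*=\E(Y|z)$, and $\Delta>0$ whenever this function is not harmonic. This happens, for instance, when $Y=1/z_2$ is the height of the peak.

\section{Least squares under an arbitrary law}\label{sec:ls}

\subsection{A finite sample bound and an exact limit}

Let $Z=Z(X)$ be a column vector of $p$ nonrandomly chosen elements of $L_X$, and let $S$ be their span. They may be marginals on a grid, or projections $\int u_j(t)X(t)dt$. Given an i.i.d.\ sample $(X_i,Y_i)$, $i=1,\dots,n$, write $Z_i=Z(X_i)$ and $G=\sum_iZ_iZ_i'$. For a new observation $(X,Y)$ define
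\[
\hat b=Z'G^+\sum_{i=1}^nZ_iY_i,\qquad \hat h=Z'(G+ZZ')^+Z,\qquad \hat U=(1-\hat h)\hat b,
\]
where $+$ denotes the Moore--Penrose inverse. Thus $\hat b$ is the ordinary least squares prediction, and $\hat h\in[0,1]$ is the leverage of the new curve among all $n+1$ curves. Neither depends on $Y$.

Let $s^2$ be the expectation of the mean squared residual of least squares on $n+1$ observations. When $Z$ varies with $n$ we write $S_n$, $p_n$, $\hat b_n$, $\hat U_n$ and $s_n^2$. We call $(S_n)$ \emph{admissible} if $p_n/n\to0$ and $\dist(U,S_n)\to0$. If $K$ is continuous on $[0,1]^2$, any grids with $o(n)$ points and vanishing mesh give an admissible sequence.

\begin{theorem}\label{th:ls}
Let $P$ be any law.
\begin{itemize}
\item[(a)] For all $n$ and $S$,
\[
\big(\E\|\hat U-U\|^2\big)^{1/2}\le2\dist(U,S)+\omega(2p/n)^{1/2}+\tau(p/n)^{1/2}.
\]
\item[(b)] If $p_n/n\to0$, then $\E\|\hat U_n-U^*\|^2=s_n^2-\sigma_*^2+o(1)$. Moreover, $\hat b_n-\hat U_n\to0$ in probability, jointly in the sample and the new curve.
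\item[(c)] If $(S_n)$ is admissible, then $\E\|\hat U_n-U\|^2=\sigma^2-s_n^2+o(1)$, and \eqref{eq:main} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ be the fitted value at the new observation when least squares is run on all $n+1$ observations. As a function of $Y$, it is affine with slope $\hat h$. If $Y=\hat b$, the old coefficients still minimize the sum of squares, and $F=\hat b$. Therefore, whatever the rank of $G$,
\begin{equation}\label{eq:loo}
F=\hat U+\hat hY,\qquad Y-F=(1-\hat h)(Y-\hat b).
\end{equation}
The $n+1$ observations are exchangeable and their leverages add up to at most $p$. Hence $\E\hat h\le p/n$ and $\E(Y-F)^2=s^2$. Exchangeability and Pythagoras' theorem in $\R^{n+1}$ also give
\begin{equation}\label{eq:pyth}
\E(F-V)^2=\|Y-V\|^2-s^2\quad\mbox{for all }V\in S .
\end{equation}
In particular $\E F^2\le\|Y\|^2$, and so $\E\|\hat U\|^2\le4\|Y\|^2$.

Let $\bar h$ be the conditional mean of $\hat h$ given the sample. Given the sample, $(1-\hat h)^2$ is a weight depending on $X$ only, with mean at least $1-2\bar h$, and $\hat b$ is an element of $L_X$. By \eqref{eq:loo} and Jensen's inequality,
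\begin{equation}\label{eq:two}
s^2\ge\sigma^2-\E\,\omega(2\bar h)\ge\sigma^2-\omega(2p/n),\qquad
\E(F-\hat U)^2\le\E\,\tau(\bar h)\le\tau(p/n).
\end{equation}

Let $U_S$ be the projection of $U$ on $S$, and let $d=\dist(U,S)$. By \eqref{eq:pyth} and \eqref{eq:two},
\begin{equation}\label{eq:first}
\E(F-U_S)^2=\sigma^2+d^2-s^2\le d^2+\omega(2p/n).
\end{equation}
Part (a) follows on writing $\hat U-U=(\hat U-F)+(F-U_S)+(U_S-U)$.

To prove (b), expand the square of $Y-F=\varepsilon^*-(F-U^*)$ and use $\langle\varepsilon^*,U^*\rangle=0$. This gives
\[
\E(F-U^*)^2=s^2-\sigma_*^2+2\E(\varepsilon^*F).
\]
By \eqref{eq:two}, we can replace $F$ with $\hat U$ on both sides at a cost of $o(1)$. Applying Lemma \ref{lem:key} conditionally on the sample, with the weight $1-\hat h$, we get
\[
|\E(\varepsilon^*\hat U)|\le\E\big[\gamma(\bar h)\|\hat U\|\big]\le2\|Y\|\big(\E\gamma(\bar h)^2\big)^{1/2}\to0,
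\]
because $\gamma$ is bounded and $\bar h\to0$ in probability. This proves the first assertion of (b). For the second, note that $\hat b-\hat U=\hat h\hat U/(1-\hat h)$ on $\{\hat h<1\}$, that $\hat h\to0$ in probability and that $\hat U$ is bounded in mean square.

Finally, the first assertion of (c) follows from the equality in \eqref{eq:first} and the second bound in \eqref{eq:two}. Adding it to (b) gives \eqref{eq:main}.
\end{proof}

\begin{remark}
If the model is correctly specified and $\E(Y^2|X)\le B$, then $\omega(\eta)\le B\eta$ and $\tau(\eta)\le B\eta$. Part (a) then gives the familiar order $\dist(U,S)^2+Bp/n$. For a general law and an admissible sequence, the square of the bound tends to $\Delta^2$ by Proposition \ref{prop:omega}.
\end{remark}

\subsection{A necessary and sufficient condition for consistency}

\begin{corollary}\label{cor:iff}
For any law, the following are equivalent:
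\begin{itemize}
\item[(i)] $\Delta=0$;
\item[(ii)] $\E\|\hat U_n-U\|^2\to0$ for every admissible sequence;
\item[(iii)] $\hat b_n-U\to0$ in probability for every admissible sequence.
\end{itemize}
Under \eqref{eq:sb}, every admissible sequence also satisfies $\|\hat\alpha_n-\alpha\|_K=\|\hat b_n-U\|\to0$ in probability.
\end{corollary}

\begin{proof}
Theorem \ref{th:ls} shows that (i) implies (ii) and that (ii) implies (iii). To close the circle we construct an admissible sequence for which the limit is $U^*$. Take $b_k,c_k\in\cS$ with $\|b_k-U\|\to0$ and $\PP(|c_k-U^*|>1/k)\le4^{-k}$. For $2^k\le n<2^{k+1}$, let $S_n$ be spanned by $b_1,c_1,\dots,b_k,c_k$.

With probability at least $1-2^{1-k}$, we have $|c_k-U^*|\le1/k$ at all $n+1$ observations. The mean squared residual is then at most the sample mean of $(|\varepsilon^*|+1/k)^2$. It is always at most the sample mean of $Y^2$, which is uniformly integrable in $n$. Hence $\limsup s_n^2\le\sigma_*^2$, and $\hat b_n-U^*\to0$ in probability by Theorem \ref{th:ls}(b). So (iii) implies (i).

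For the last assertion, \eqref{eq:sb} extends to $L_X$ by the portmanteau theorem. Thus $c\,\PP(\|\hat b_n-U\|\ge r)\le\PP(|\hat b_n-U|\ge cr)\to0$ for all $r>0$.
\end{proof}

In all the cases of Proposition \ref{prop:nogap}, then, prediction needs no tail or eigenvalue condition.

When $\Delta>0$, the limit $U^*$ can also appear for ordinary grids. In Example 1, take any grids with $p_n$ distinct points, where $p_n/n^{1/3}\to\infty$ and $p_n/n\to0$. All $n+1$ frequencies satisfy $|\Lambda|\le p_n/6$ with probability $1-O(n/p_n^3)$. Since $Y$ is bounded, \eqref{eq:lagrange} gives $s_n^2\to0$. So the least squares prediction converges to $Y$ itself, although the best linear predictor has mean squared error $1-5e^{-2}$.

\section{Lower bounds for arbitrary estimators}\label{sec:lower}

\subsection{The local minimax risk}

An \emph{estimator} $\hat f=(\hat f_n)$ is now any sequence of measurable functions of the sample and of a new curve. Its asymptotic risk under a fixed law $Q$ is
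\[
R(\hat f,Q)=\limsup_{n\to\infty}\E_Q\|\hat f_n-U_Q\|_Q^2 .
\]
Let $\cN_\delta(P)$ be the set of laws $Q$ within total variation distance $\delta$ of $P$ such that $\E_QY^2\le\E Y^2+\delta$ and $\E_QX(t)^2\le\E X(t)^2+\delta$ for all $t$.

\begin{theorem}\label{th:minimax}
Let $P$ be any law, with gap $\Delta$.
\begin{itemize}
\item[(a)] With the infimum taken over all estimators, which may depend on $P$ and $\delta$,
\[
\lim_{\delta\downarrow0}\ \inf_{\hat f}\ \sup_{Q\in\cN_\delta(P)}R(\hat f,Q)=\frac{\Delta^2}{4}.
\]
\item[(b)] If $\Delta>0$, $\delta>0$ and $0\le c<1$, no estimator satisfies $R(\hat f,Q)\le c\Delta_Q^2$ for all $Q\in\cN_\delta(P)$.
\end{itemize}
Both lower bounds use only laws of pairs $(WX,WY)$, where $(X,Y)$ has law $P$ and $W\ge0$ is a random scalar with $\PP(W\ne1)\le\delta$ and $\E(W^2|X,Y)\le1$.
\end{theorem}

\begin{proof}
\emph{The alternatives.} Take $c_m\in\cS$ with $\PP(|c_m-U^*|>2^{-m})\le\delta2^{-m}$, and put
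\[
A_k=\bigcup_{m\ge k}\{|c_m-U^*|>2^{-m}\},\qquad A_\infty=\bigcap_kA_k .
\]
Then $\PP(A_1)\le\delta$ and $\PP(A_\infty)=0$. Also, $c_m\to U^*$ uniformly on $A_k^c$ for each finite $k$.

Let $\xi$ be uniform on $(0,1)$ and independent of $(X,Y)$. Given numbers $1\ge\pi_1\ge\pi_2\ge\dots>0$, define for $1\le k\le\infty$
\[
W_k=\I_{A_1^c}+\sum_{j<k}\pi_j^{-1/2}\,\I_{\{\xi\le\pi_j\}}\,\I_{A_j\setminus A_{j+1}} .
\]
Let $Q_k$ be the law of $(W_kX,W_kY)$. It depends only on the $\pi_j$ with $j<k$. Since $\E(W_k^2|X,Y)=\I_{A_k^c}$, we have $Q_k\in\cN_\delta(P)$ and
\begin{equation}\label{eq:risk}
\E_{Q_k}(Y-b)^2=\E[(Y-b)^2\I_{A_k^c}],\qquad b\in\cS .
\end{equation}

Let $V_k$ be the projection of $Y$ on the closure of $\{b\,\I_{A_k^c}:b\in\cS\}$ in $L^2(P)$, so that $V_\infty=U$. If $(b_m)$ is a minimizing sequence for \eqref{eq:risk}, then $b_m\to U_{Q_k}$ in $L^2(Q_k)$ and $b_m\I_{A_k^c}\to V_k$ in $L^2(P)$. As a measure, $Q_k$ is at least the restriction of $P$ to $A_1^c$. Hence, for every measurable $f$,
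\begin{equation}\label{eq:loss}
\|f-U_{Q_k}\|_{Q_k}\ge\|(f-V_k)\I_{A_1^c}\| .
\end{equation}
For finite $k$, the above closure contains $U^*\I_{A_k^c}$. By Pythagoras' theorem and Proposition \ref{prop:omega},
\begin{equation}\label{eq:vk}
\|V_k-U^*\I_{A_k^c}\|^2\le\sigma_*^2-\sigma_{Q_k}^2\le\omega(\PP(A_k))-\Delta^2\to0
\end{equation}
when $\Delta>0$, which is the only case needed for the lower bounds.

\emph{Diagonalization.} Fix $\hat f$. Once $\pi_1,\dots,\pi_{k-1}$ are chosen, take $n_k>n_{k-1}$ (with $n_0=0$) such that the risk of $\hat f_{n_k}$ under $Q_k$ is at most $R(\hat f,Q_k)+1/k$. Then put $\pi_k=1/(kn_k)$.

We have $W_k=W_\infty$ unless $\xi\le\pi_k$. So samples of size $n_k$ from $Q_k$ and $Q_\infty$ can be coupled to coincide with probability at least $1-1/k$. When they coincide, \eqref{eq:loss} shows that the two estimation errors add up to at least $\|(V_k-U)\I_{A_1^c}\|$. Apply Minkowski's inequality, let $k\to\infty$ and use \eqref{eq:vk}. This yields
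\begin{equation}\label{eq:diag}
\sup_{k<\infty}R(\hat f,Q_k)^{1/2}+R(\hat f,Q_\infty)^{1/2}\ge\|(U^*-U)\I_{A_1^c}\| .
\end{equation}
The right side tends to $\Delta$ as $\delta\downarrow0$, which proves the lower bound in (a).

\emph{Proof of (b).} For $k\le\infty$, the function $U^*_{Q_k}$ is a limit of elements of $\cS$ in $P$-measure on $A_1^c$. Along a subsequence the convergence is uniform outside a further $X$-measurable event of probability at most $\delta$. Hence $\sigma^2_{*,Q_k}\ge\sigma^2-\omega(2\delta)$. By \eqref{eq:risk}, $\sigma^2_{Q_\infty}=\sigma^2$, and $\sigma^2_{Q_k}\le\sigma_*^2$ for finite $k$. Therefore
\[
\Delta^2_{Q_\infty}\le\omega(2\delta),\qquad \Delta^2_{Q_k}\le\omega(2\delta)-\Delta^2\quad(k<\infty).
\]
If the bound in (b) holds on one neighbourhood, it holds on all smaller ones. Letting $\delta\downarrow0$ in \eqref{eq:diag} then gives $\sqrt c\,\Delta\ge\Delta$, which is impossible.

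\emph{The upper bound in (a).} Fix $r>0$. Take $b\in\cS$ with $\|b-U\|\le r$ and a bounded function $f$ of $X$ with $\|f-U^*\|\le r$. We use the estimator $(b+f)/2$, which ignores the sample.

Let now $Q_k\in\cN_{\delta_k}(P)$ be arbitrary, with $\delta_k\to0$, and abbreviate the subscript $Q_k$ to $k$. We have $\E_k\varphi\to\E\varphi$ whenever $|\varphi|$ is bounded by a function of the form $\Phi=C(1+Y^2+\sum_{j\le m}X(t_j)^2)$. Indeed, convergence in total variation gives $\liminf\E_k(\Phi\pm\varphi)\ge\E(\Phi\pm\varphi)$, while $\limsup\E_k\Phi\le\E\Phi$.

Let $w_k$ be the density of $P\wedge Q_k$ with respect to $P$. It is a weight with $\E(1-w_k)\le\delta_k$, and
\[
\rho_k^2:=\E_k(Y-f)^2-\E[w_k(Y-f)^2]\to0 .
\]
For $g\in\cS$ we have $\|w_kg\|\le\|g\|_k$. Split $Q_k$ into $P\wedge Q_k$ and the remainder. Use Lemma \ref{lem:key} and $Y-f=\varepsilon^*+(U^*-f)$ on the first part, and the Cauchy--Schwarz inequality on the second. We obtain
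\[
|\langle g,Y-f\rangle_k|\le(\gamma(\delta_k)+r+\rho_k)\|g\|_k .
\]
By continuity this holds for $g=U_k-b$. Under $Q_k$, this variable is orthogonal to $Y-U_k$ and has norm at most $\|Y-b\|_k$. Hence
\begin{align*}
\|U_k-(b+f)/2\|_k^2&=\tfrac14\|b-f\|_k^2+\langle U_k-b,U_k-f\rangle_k\\
&=\tfrac14\|b-f\|_k^2+\langle U_k-b,Y-f\rangle_k
\end{align*}
has upper limit at most $(\Delta+2r)^2/4+r(\sigma+r)$. As $r$ is arbitrary, the proof is complete.
\end{proof}

Among laws with continuous covariance on $[0,1]^2$, least squares on a fixed sequence of grids has $R\le\Delta^2$, by Theorem \ref{th:ls}. The alternatives above stay in this class. Thus least squares is within a factor $4$ of the local minimax risk at every such law, and no estimator achieves a smaller factor at all of them.

If $P$ is invariant under $(X,Y)\mapsto(-X,-Y)$, so are the alternatives, which are then centered. Starting from Example 1, we conclude that no estimator of $U$ is consistent for all centered laws with analytic trajectories and $\E\|X\|_\infty^2\le2$.

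\begin{remark}\label{rem:bounded}
The law $Q_\infty$ may have no moment of order greater than two. For a lower bound at each fixed $n$, such tails are unnecessary. Compare $P$ with the law of $(X\I_{A_k^c},Y\I_{A_k^c})$, whose regression function is $V_k$ on $A_k^c$. The two samples can be coupled to coincide with probability at least $1-n\PP(A_k)$, and $\|V_k-U\I_{A_k^c}\|\to\Delta$. So for every $n$ and $\delta$, the minimax risk over $\cN_\delta(P)$ is at least $\Delta^2/4$, already among laws that are bounded if $P$ is.
\end{remark}

\subsection{Changing the definition does not help}

One might hope that $U^*$, or some intermediate choice, is universally estimable. The next result rules out every definition that agrees with \eqref{eq:model} when the two closures coincide. Its proof is in the appendix.

\begin{proposition}\label{prop:nodef}
Let $T=\mathbb N$, and suppose that $R(\hat f,Q)=0$ for all centered laws $Q$ under which $M_X=L_X$. Then there is a centered law $P$ such that, for every $V\in L^2(P)$, the sequence $\E\|\hat f_n-V\|^2$ fails to converge to zero.
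\end{proposition}

\section{Consistency in the RKHS norm}\label{sec:rkhs}

Let $T=[0,1]$. The predictor $\hat U$ is not linear in the new curve, so it does not define an element of $H_K$. Call an estimator \emph{linear} if it has the form $\hat b_n=\int X\,d\hat\mu_n$, where $\hat\mu_n$ is a finite signed measure depending measurably on the sample. This covers all estimators built from impact points and $L^2$ slopes. The associated estimate of $\alpha$ is $\hat\alpha_n=K\hat\mu_n$, where $K\mu=\int K(\cdot,t)\mu(dt)$.

\begin{remark}\label{rem:q}
If $K$ is continuous and $\sup_t\E|X(t)|^q<\infty$ for some $q>2$, a standard argument \citep[cf.][]{greenshtein} gives RKHS consistency, whatever the gap. Run least squares on the first $\lceil\log n\rceil$ points of a dense sequence, subject to $\sum_j|\beta_j|\le\log n$. The products $X(s)X(t)$ and $YX(t)$ have bounded moments of order $r=2q/(q+2)\in(1,2)$. By the inequality of \citet{vonbahr}, their sample means have mean absolute error $O(n^{1/r-1})$. So the sample mean of $b^2-2bY$ approaches $\|b-U\|^2-\|U\|^2$ uniformly on the constraint sets. These sets increase to a dense subset of $L_X$, and consistency follows.
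\end{remark}

With second moments only, the situation changes even when there is no gap. Let $\cW$ be the class of laws with continuous trajectories, $\E\|X\|_\infty^2<\infty$ and $\E(Y|X)\in L_X$.

\begin{theorem}\label{th:rkhs}
\leavevmode
\begin{itemize}
\item[(a)] There is a linear estimator, using finitely many marginals for each $n$, such that $\|\hat\alpha_n-\alpha\|_K\to0$ almost surely under every $P\in\cW$ for which $\alpha=K\mu$ with $\mu$ a finite signed measure.
\item[(b)] Let $P\in\cW$ be any law whose slope is not of this form, and let $0<\delta<1$. For every linear estimator there is $Q\in\cW\cap\cN_\delta(P)$ under which the RKHS error does not tend to zero in probability. The error has the same distribution under $Q$ as under $P$, and it is independent of $X$ under $Q$ if it is so under $P$.
\end{itemize}
\end{theorem}

Part (a) includes the $L^2$ model, the impact point models and their combination \citep{kneip}. For Brownian regressors, part (b) applies to every $\alpha\in H_K$ whose derivative has no version of bounded variation. We prove (b) in the appendix.

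\begin{proof}[Proof of (a)]
We use a variant of the Dantzig selector \citep{candes}. Let $\varphi_1,\varphi_2,\dots$ be the indicators of a countable algebra generating the Borel sets of $C[0,1]$. Enumerate the measures $\nu$ with finitely many rational atoms and rational masses. Consider those that satisfy
\begin{equation}\label{eq:dantzig}
\Big|\frac1n\sum_{i=1}^n\varphi_j(X_i)\Big(Y_i-\int X_i\,d\nu\Big)\Big|<2n^{-1/4},\qquad j\le\log_2n .
\end{equation}
Let $\hat\mu_n$ be the first of them whose total variation norm is within $1$ of the infimum, and let $\hat\mu_n=0$ if there is none.

For $\nu=\mu$, the summands in \eqref{eq:dantzig} are centered, with variance at most $\sigma^2$. By Kolmogorov's maximal inequality, the probability that \eqref{eq:dantzig} fails for some $n\in(2^{k-1},2^k]$ is $O(k2^{-k/2})$. So almost surely $\mu$ satisfies \eqref{eq:dantzig} for all large $n$. The constraints are weak$^*$ open, and $\mu$ is a weak$^*$ limit of enumerated measures of norm at most $\|\mu\|_{TV}$. Hence $\hat\mu_n$ eventually satisfies \eqref{eq:dantzig} and $\|\hat\mu_n\|_{TV}\le\|\mu\|_{TV}+1$.

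Let $\mu'$ be the weak$^*$ limit of a subsequence of $(\hat\mu_n)$. By \eqref{eq:dantzig} and the strong law of large numbers in $C[0,1]$, we have $\E[\varphi_j(X)(Y-\int X\,d\mu')]=0$ for all $j$. Thus $\int X\,d\mu'=\E(Y|X)=U$. By dominated convergence, $\|\hat b_n-U\|\to0$ along the subsequence. Every subsequence has a weak$^*$ convergent subsequence, so the result follows.
\end{proof}

\section{Conclusions}

We have studied model \eqref{eq:model} under the only assumption needed to define it.

\begin{itemize}
\item[(a)] When the two closures give the same regression function, ordinary least squares on $o(n)$ marginals that approximate it predicts consistently. This supports the use of finite-dimensional models well beyond the sub-Gaussian setting.

\item[(b)] Otherwise the gap measures the difficulty exactly, through \eqref{eq:main} and the local minimax risk $\Delta^2/4$. A positive gap occurs for simple bounded families of curves. Extra moments restore consistency at each fixed law (Remark \ref{rem:q}), but not locally uniform consistency (Remark \ref{rem:bounded}).

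\item[(c)] Stone's theorem has no analogue for linear prediction from infinitely many variables, under any definition that agrees with \eqref{eq:model} when $M_X=L_X$. In the RKHS norm, second moments suffice for correctly specified models whose slope is a measure, and they are insufficient near every other correctly specified model.

\item[(d)] Theorem \ref{th:ls} concerns regressors chosen in advance and convergence in mean. Its constant is optimal in the limit, but we do not claim that the bound in part (a) is sharp for each $n$. It remains open whether \eqref{eq:main} holds for empirical principal components or for impact points selected from the data.
\end{itemize}

\appendix
\section{Appendix: Proofs of Proposition \ref{prop:nodef} and Theorem \ref{th:rkhs}(b)}

\begin{proof}[Proof of Proposition \ref{prop:nodef}]
Let $Y,\xi_1,\xi_2,\dots$ be uniform random signs. Let $\zeta_k$ take each of the values $\pm4^k\pi_k^{-1/2}$ with probability $\pi_k/2$, and be zero otherwise. All these variables are independent. Split $\mathbb N$ into consecutive finite blocks $I_1,I_2,\dots$. The $\pi_k$ and the block sizes are chosen below.

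For $j=(j_k)\in\prod_kI_k$, let $P_j$ be the law with $X(j_k)=Y+\zeta_k$ for all $k$, and $X(i)=\xi_i$ at all other indices. Let $P_{j,k}$ be the law in which only the first $k$ of these replacements are made. Let $P'_{j,k}$ be defined like $P_{j,k}$, but with $\zeta_k$ replaced by zero.

Under $P_{j,k}$ and $P'_{j,k}$ we have $M_X=L_X$. Indeed, the mean square closure of a span of independent signs is closed in probability, by \eqref{eq:sb}, and adding a finite-dimensional space preserves closedness. Under $P'_{j,k}$ we have $U=Y$. Under $P_{j,k}$, if $b\in\cS$ has coefficients $\beta_l$ at the indices $j_l$, then
\[
|\langle b,Y\rangle|=\Big|\sum_{l\le k}\beta_l\Big|\le15^{-1/2}\Big(\sum_{l\le k}16^l\beta_l^2\Big)^{1/2}\le15^{-1/2}\|b\| .
\]
So $\|U\|<0.3$ under $P_{j,k}$.

Put $a_n(Q)=\E_Q\min(1,|\hat f_n(X_{n+1})|)$, the mean of a function of $n+1$ observations. By hypothesis, $a_n(P'_{j,k})\to1$ and $\limsup_na_n(P_{j,k})<0.3$. For each $k$ only finitely many such laws occur, and they do not depend on the later blocks. Starting with $n_0=0$, we can therefore choose in turn
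\begin{itemize}
\item $|I_k|=4^k2^{n_{k-1}+1}$;
\item $n_k'>n_{k-1}$ with $a_{n_k'}(P'_{j,k})>0.9$ for all $j$;
\item $\pi_k=2^{-k}/(n_k'+1)$;
\item $n_k>n_k'$ with $a_{n_k}(P_{j,k})<0.3$ for all $j$.
\end{itemize}

Now draw the $j_k$ independently and uniformly, once for the whole sample, and let $\bar a_n$ be the mean of $a_n(P_j)$. Consider $m\le n_k+1$ observations. Given the vector $y$ of responses, the blocks are independent. In block $l>k$, replace a uniformly chosen column of signs with $y$. The resulting density with respect to independent signs is $2^m$ times the proportion of columns equal to $y$. Its variance is at most $2^m/|I_l|\le4^{-l}$, so the total variation distance is at most $2^{-l}$. Adding $\zeta_l$ changes the block with probability at most $m\pi_l\le2^{-l}$. This last bound also holds for $l=k$ if $m=n_k'+1$.

Summing over the blocks gives $\bar a_{n_k}\le0.3+o(1)$ and $\bar a_{n_k'}\ge0.9-o(1)$. By bounded convergence, $a_n(P_j)$ must fail to converge for some $j$. But $\E\|\hat f_n-V\|^2\to0$ under $P_j$ would imply $a_n(P_j)\to\E\min(1,|V|)$.
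\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rkhs}(b)]
The elements of $H_K$ are continuous functions. For $b=\int X\,d\mu$ and $v\in H_K$, write $b(v)=\int v\,d\mu=\langle K\mu,v\rangle_K$ and $|b|_1=\|\mu\|_{TV}$. Then
\begin{equation}\label{eq:eval}
|b(v)-\langle\alpha,v\rangle_K|\le\|v\|_K\|b-U\| .
\end{equation}
The functional $\langle\alpha,\cdot\rangle_K$ is unbounded on $H_K$ for the supremum norm. Otherwise the Hahn--Banach and Riesz theorems would represent it by a measure $\mu$, and evaluation at $K(\cdot,t)$ would give $\alpha=K\mu$.

We will choose functions $v_j\in H_K$ with $\langle\alpha,v_j\rangle_K=0$, and numbers $\pi_j>0$ with sum at most $\delta$. For $0\le k\le\infty$, generate $Q_k$ as follows. Draw $(X,Y)$ from $P$ and keep its error $\varepsilon$. Then, independently,
\begin{itemize}
\item with probability $1-\delta$, keep $X$ and set $\tilde U=U$;
\item with probability $\pi_j$, for $j\le k$, replace $X$ with $\pm v_j/\sqrt{\pi_j}$, using a uniform sign, and set $\tilde U=0$;
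\item with the remaining probability, replace $X$ with zero and set $\tilde U=0$.
\end{itemize}
The new response is $\tilde U+\varepsilon$. For every linear $b$,
\begin{equation}\label{eq:contam}
\|b-\tilde U\|_{Q_k}^2=(1-\delta)\|b-U\|^2+\sum_{j\le k}b(v_j)^2 .
\end{equation}
The error has mean zero given the new curve. So whenever the infimum of \eqref{eq:contam} over $\cS$ is zero, $\tilde U$ is both $U_{Q_k}$ and the conditional mean of the response. By \eqref{eq:eval} this is the case for finite $k$, and then $Q_k\in\cW$.

Suppose that $Q_{k-1}$ has been constructed. If the estimator is not consistent under $Q_{k-1}$, we take $Q=Q_{k-1}$. Otherwise choose $c_k\in\cS$ with $\|c_k-\tilde U\|_{Q_{k-1}}\le1/k$, and put
\[
r_k=\delta2^{-k}\big/\big(1+\max_{i\le k}|c_i|_1\big).
\]
Take $u\in H_K$ with $\|u\|_\infty\le r_k/2$ and $\langle\alpha,u\rangle_K=k+2$. By consistency, \eqref{eq:eval} and \eqref{eq:contam}, there are $n_k>n_{k-1}$ (with $n_0=0$) and $0<B_k<\infty$ such that
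\[
\hat b_{n_k}(u)\ge k+1\quad\mbox{and}\quad|\hat b_{n_k}|_1\le B_k
\]
with probability at least $1-1/k$ under $Q_{k-1}$. Next take $u'\in H_K$ with $\langle\alpha,u'\rangle_K=k+2$ and $\|u'\|_\infty\le\min(r_k/2,1/B_k)$. Set $v_k=u-u'$ and $\pi_k=\delta2^{-k}/n_k$. Then $\|v_k\|_\infty\le r_k$, and $\hat b_{n_k}(v_k)\ge k$ on the event above.

Since $\sum_j\|v_j\|_\infty^2\le\delta$, all these laws belong to $\cN_\delta(P)$ and have a square integrable supremum norm. If the construction never stops, take $Q=Q_\infty$. By \eqref{eq:contam},
\[
\|c_k-\tilde U\|_Q^2\le k^{-2}+\sum_{j\ge k}4^{-j}\to0,
\]
so $Q\in\cW$. Samples of size $n_k$ from $Q$ and $Q_{k-1}$ are within total variation distance $n_k\sum_{j\ge k}\pi_j\le2^{1-k}$. Hence, with probability tending to one under $Q$, we have $\|\hat b_{n_k}-U_Q\|_Q\ge\hat b_{n_k}(v_k)\ge k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Azoury and Warmuth(2001)]{azoury}
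Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43:211--246.

\bibitem[Bahadur and Savage(1956)]{bahadur}
Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122.

\bibitem[Belloni et~al.(2015)]{belloni}
Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{Journal of Econometrics}, 186:345--366.

\bibitem[Berrendero et~al.(2020)]{bcc20}
Berrendero, J.~R., Cholaquidis, A., and Cuevas, A. (2020). On a general definition of the functional linear model. arXiv:2011.05441.

\bibitem[Berrendero et~al.(2024)]{bcc24}
Berrendero, J.~R., Cholaquidis, A., and Cuevas, A. (2024). On the functional regression model and its finite-dimensional approximations. \emph{Statistical Papers}, 65.

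\bibitem[Bogachev(1998)]{bogachev}
Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

\bibitem[Cand\`es and Tao(2007)]{candes}
Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics}, 35:2313--2351.

\bibitem[Devroye et~al.(1996)]{dgl}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Forster and Warmuth(2002)]{forster}
Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64:76--102.

\bibitem[Greenshtein and Ritov(2004)]{greenshtein}
Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli}, 10:971--988.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
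Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Kadec and Pe{\l}czy\'nski(1962)]{kadec}
Kadec, M.~I. and Pe{\l}czy\'nski, A. (1962). Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. \emph{Studia Mathematica}, 21:161--176.

\bibitem[Kneip et~al.(2016)]{kneip}
Kneip, A., Po{\ss}, D., and Sarda, P. (2016). Functional linear regression with points of impact. \emph{Annals of Statistics}, 44:1--30.

\bibitem[Mendelson(2015)]{mendelson}
Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM}, 62(3), Article 21.

\bibitem[Mourtada et~al.(2022)]{mourtada}
Mourtada, J., Va\v{s}kevi\v{c}ius, T., and Zhivotovskiy, N. (2022). Distribution-free robust linear regression. \emph{Mathematical Statistics and Learning}, 4:253--292.

\bibitem[Rajput and Rosi\'nski(1989)]{rajput}
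Rajput, B.~S. and Rosi\'nski, J. (1989). Spectral representations of infinitely divisible processes. \emph{Probability Theory and Related Fields}, 82:451--487.

\bibitem[Shamir(2015)]{shamir}
Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. \emph{Journal of Machine Learning Research}, 16:3475--3486.

\bibitem[Shin and Hsing(2012)]{shinhsing}
Shin, H. and Hsing, T. (2012). Linear prediction in functional data analysis. \emph{Stochastic Processes and their Applications}, 122:3680--3700.

\bibitem[Steinhardt et~al.(2018)]{steinhardt}
Steinhardt, J., Charikar, M., and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. In \emph{Innovations in Theoretical Computer Science}.

\bibitem[Stone(1977)]{stone}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620.

\bibitem[Tajdini et~al.(2026)]{tajdini}
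Tajdini, A., Lee, J.~C.~H., Scarlett, J., and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

\bibitem[von Bahr and Esseen(1965)]{vonbahr}
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36:299--303.

\bibitem[Vovk(2001)]{vovk}
Vovk, V. (2001). Competitive on-line statistics. \emph{International Statistical Review}, 69:213--248.

\end{thebibliography}

\end{document}
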